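# On Item-Wise Sample Complexity for Exact Ranking from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren, Liu and Shroff showed that $n$ items can be ranked exactly, with probability $1-\delta$, from $O(\sum_i h_i)$ independent noisy pairwise comparisons. Here $h_i=\Delta_i^{-2}(\log\log(4/\Delta_i)+\log(n/\delta))$, and $\Delta_i$ is the smallest gap of item $i$. We ask whether this sum holds term by term. Assuming only weak stochastic transitivity and no knowledge of the gaps, we give an algorithm that, with probability $1-\delta$, finds the ranking while *every item $i$ takes part in $O(h_i)$ comparisons*. Among bounds depending only on $\Delta_i$, $n$ and $\delta$, both terms of $h_i$ are necessary for small $\delta$, the iterated logarithm along a sequence of gaps. The gap to the adjacent items, which suffices to bound the total, cannot replace $\Delta_i$.

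Under strong stochastic transitivity, a second algorithm tells each item its exact rank and releases it after $O(h_i\log n)$ rounds of disjoint comparisons, however hard the other items are to rank. Under weak transitivity alone, any such guarantee needs $\Omega(n\Delta_i^{-2})$ rounds.

## 1 Introduction

### 1.1 Background and motivation

The cost of active ranking is usually the total number of comparisons. Often, however, the items bear this cost. A player must play every game assigned to her, and every tasting uses up some of a wine. An item that is easy to tell from all the others should not pay for a near-tie elsewhere.

The upper bound of Ren, Liu and Shroff [1] suggests a price for each item, since it has one term $h_i$ per item. But $h_i$ counts only the comparisons made while item $i$ is being inserted into a sorted list. Afterwards, $i$ serves as an opponent for other items. If the best item is inserted first and the rest arrive from worst to best, then the best item is compared at least $n-1$ times. This happens even with constant gaps and constant $\delta$, when its own term is $O(\log n)$.

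We study two questions. Can all items simultaneously pay only their own terms? Can an easy item also learn its exact rank and leave before the hard ones are ordered?

### 1.2 Models and problem statement

We use the pairwise model of [1]. The items are $[n]$, with $n\ge2$, and $\delta\in(0,1/2)$. Comparisons are independent, and $i$ beats $j$ with unknown probability $p_{i,j}=1-p_{j,i}$. There is an unknown total order $\succ$ with $i\succ j$ exactly when $p_{i,j}>1/2$. This is weak stochastic transitivity (WST), and it is assumed throughout. Strong stochastic transitivity (SST) further requires $p_{i,k}\ge\max\{p_{i,j},p_{j,k}\}$ whenever $i\succ j\succ k$.

Let $\tau_i$ be the rank of $i$, with rank 1 the best. Put $\Delta_{i,j}=|p_{i,j}-1/2|$ and $\Delta_i=\min_{j\ne i}\Delta_{i,j}$. Let $\tilde\Delta_i$ be the same minimum over the items adjacent to $i$ in the ranking. Write

$$L=\lceil\log(n/\delta)\rceil,\qquad h_i=\Delta_i^{-2}\big(\log\log(4/\Delta_i)+\log(n/\delta)\big).$$

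An algorithm may be randomized and works in *rounds*. In a round it compares some disjoint pairs, once each, so sequential algorithms are a special case. Between rounds it may *release* an item, which means announcing its rank and never comparing it again. The *load* $N_i$ is the number of comparisons involving $i$. The *exit time* $R_i\ge N_i$ is the number of rounds before $i$ is released.

**Definition 1 (Item-wise bounds).** Fix $n$ and $\delta$. A function $F:(0,1/2]\to[0,\infty)$ is a *load bound* for a class of instances if some algorithm has the following property. On every instance in the class, with probability at least $1-\delta$, it releases all items with their true ranks and $N_i\le F(\Delta_i)$ for all $i$. An *exit bound* is defined in the same way with $R_i$ in place of $N_i$.

### 1.3 Main results

First, we prove lower bounds, which take the following form for $n\ge3$ and $\delta\le1/16$. Both terms of $h_i$ are necessary in a load bound, even under SST, the iterated logarithm in the limit-superior sense. Under WST, no function of $(\tilde\Delta_i,n,\delta)$ can bound the loads (Theorem 1), and every exit bound is at least linear in $n$ (Theorem 2).

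Second, under WST we attain $N_i=O(h_i)$ for all items at once (Theorem 6). Summing over $i$ recovers the upper bound of [1].

Third, under SST a different algorithm attains $R_i=O(h_i\log n)$ for all items at once (Theorem 8). This is within a factor $O(\log n)$ of our lower bounds, and we do not close that gap.

## 2 Related works

For a known constant gap, Feige et al. [2] showed that the total cost is $\Theta(n\log(n/\delta))$, and Gu and Xu [3] found the leading constant for vanishing error. The bound of [1] handles unknown and unequal gaps. Lou et al. [4] obtained the total $\tilde O(n\sum_i\tilde\Delta_i^{-2})$ under WST; see also [5]. Thus $\Delta_i$ can be removed from the total, whereas Theorem 1 shows that it cannot be removed from individual loads.

Heckel et al. [6] settle each item at a time governed by its own Borda-score gap, though the item continues to serve as an opponent. When all pairwise gaps equal $\Delta$, adjacent Borda gaps are $2\Delta/(n-1)$, so the cost per item is at least of order $n^2\Delta^{-2}$.

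For noiseless comparisons, the maximum load is the *fragile complexity* of Afshani et al. [7], and the AKS network [8] sorts with load $O(\log n)$. Running a high-confidence sequential test [9, 10] at each comparator gives loads $O(h_i\log n)$, with a running time governed by the hardest pair. Theorem 6 removes the factor $\log n$, and Theorem 8 removes the dependence on the hardest pair. Leighton, Ma and Plaxton [11] sort with random faults in $O(\log n)$ steps on an EREW PRAM. That model allows items to be copied, so its running time does not bound the load [7]. We know of no published $O(\log(n/\delta))$ load bound even for equal constant gaps.

Several of our ingredients have earlier sources:

- Search with backtracking is from [2].
- Controlling the number of far-displaced items while a scale shrinks is the principle behind [8].
- Re-sorting by win counts in shrinking windows appears in Window Sort [12].
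- Exponential potentials for biased adjacent swaps come from work on mixing times [13].
- Making safe attempts with decreasing guesses of the gap is the approach of [1].

## 3 Lower bound analysis

### 3.1 Lower bounds on loads

All proofs are in Appendix A.

**Theorem 1 (Lower bounds on loads).** *Let $n\ge3$.*

*(i) Every load bound $F$ for SST instances satisfies, for $0<\epsilon\le1/4$,*

$$F(\epsilon)\ge\frac1{32\epsilon^2}\log\frac{\lfloor n/3\rfloor}{8\delta}.\tag{1}$$

*(ii) It also satisfies $\limsup_{\epsilon\to0}F(\epsilon)/(\epsilon^{-2}\log\log\epsilon^{-1})\ge1/8$.*

*(iii) For WST instances, (1) holds even if $N_i\le F(\Delta_i)$ is required only of items with $\tilde\Delta_i=1/4$.*

For $\delta<1/8$, letting $\epsilon\to0$ in (iii) rules out every bound in terms of $(\tilde\Delta_i,n,\delta)$. To see the obstruction, suppose that $u$ clearly beats $v$, while $y$ is nearly tied with both and lies above both or below both. One of $u,v$ is not adjacent to $y$, but the algorithm cannot tell which one to spare.

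### 3.2 Lower bound on exit times

**Theorem 2 (Exit times without SST).** *Every exit bound $F$ for WST instances satisfies, for $0<\epsilon\le1/4$,*

$$F(\epsilon)\ge\frac{n-1}{16\epsilon^2}\log\frac1{4\delta}.$$

**Remark.** The linear dependence on $n$ is right up to logarithms. A repeated round robin, with a sequential test [9, 10] of error $\delta/n^2$ on each pair, gives $R_i=O(nh_i)$.

## 4 Algorithms and the upper bound on loads

A *match* is a procedure that compares two items repeatedly and names a winner. Matches are *$\eta$-reliable* if the better item wins with conditional probability at least $1-\eta$, whatever happened before. We first rank with $O(L)$ such matches per item, and then implement the matches without knowing the gaps. The absolute constants $K,K',\eta$ and the integers $T_1,b,T_2=\Theta(L)$ are fixed in the proofs. Both $T_1$ and $T_2$ are odd.

In the first subroutine, all items search at the same time in the list formed by their own current estimates. An item widens its window when its position seems wrong. Each item accepts only a bounded number of challenges per step, and narrow windows have priority.

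> **Subroutine 1: Simultaneous-Search (SIS)**
>
> **Initialize:** $f_t=\max\{b,n(3/4)^t\}$ and $t_0=\lceil\log_{4/3}n\rceil$. Every item $x$ has estimate $z_x=1$ and width $w_x=f_0$.
>
> For $t=0,\dots,t_0+T_1-1$, list the items by increasing $z_x$ and freeze this list for the step. Then each item $x$ takes one turn, in nondecreasing order of the widths at the start of the step:
>
> 1. Put $l=\lfloor z_x-40w_x\rfloor$ and $r=\lfloor z_x+40w_x\rfloor$.
> 2. Challenge $K$ independent uniform integer positions in $(l,r]$. A position $\le0$, or that of $x$ itself, counts as a loss. A position $>n$ counts as a win. An item that has already accepted $K'$ challenges in this step *refuses*, which counts as a loss. Otherwise play a match.
> 3. Put $\hat s=l+(r-l)\cdot(\text{number of losses})/K$.
> 4. If $|\hat s-z_x|\le20w_x$, *move*: set $z_x$ to the point of $[1,n]$ nearest to $\hat s$, and set $w_x\gets\max\{w_x/2,f_{t+1}\}$. Otherwise *widen*: set $w_x\gets2w_x$.
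>
> **Return** the items ordered by the median of $z_x$ over the starts of the last $T_1$ steps.

**Lemma 3 (Theoretical performance of SIS).** *Each item plays at most $(K+K')(t_0+T_1)=O(L)$ matches. With $\eta$-reliable matches, with probability at least $1-\delta/4$, every item is returned within $6b$ positions of its rank.*

The second subroutine removes the remaining displacement. The list need not be sorted at any single time, so we read the ranking from its history.

> **Subroutine 2: Median-Sweeping (MES)**
>
> Perform $T_2$ sweeps. In a sweep, first for all odd $p<n$ and then for all even $p<n$, play a match between the items at positions $p$ and $p+1$, and put the winner first.
>
> **Return** the items ordered by their median position at the ends of the sweeps.

**Lemma 4 (Theoretical performance of MES).** *Each item plays at most $2T_2=O(L)$ matches. If matches are $\eta$-reliable and every item starts within $6b$ positions of its rank, MES returns the true ranking with probability at least $1-\delta/4$.*

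Let $M=(K+K')(t_0+T_1)+2T_2$. A standard sequential test would pay an iterated logarithm in each of an item's $M$ matches. To pay it only once, we make the test most sensitive near the match lengths suggested by the two players' own histories.

> **Subroutine 3: Self-Tuned-Match$(i,j)$ (STM)**
>
> For $x\in\{i,j\}$, put $a_x=1+(\text{load of }x\text{ before this match})/M$. Define
> $$\lambda(m)=\log(3/\eta)+2\log\Big(2+\min_{x\in\{i,j\}}|\log_2(m/a_x)|\Big).$$
> For $m=1,2,4,\dots$, bring the number of comparisons in this match to $m$. If one item leads by at least $\sqrt{2m\lambda(m)}$ wins, **return** it.

**Lemma 5 (Theoretical performance of STM).** *STM terminates almost surely and is $\eta$-reliable. Suppose that all comparisons are made through STM and that item $i$ plays at most $M$ matches, against adaptively chosen opponents. Then, with probability at least $1-\delta/(2n)$,*

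$$N_i=O\big(\Delta_i^{-2}(M+L+\log\log(4/\Delta_i))\big).$$

> **Algorithm 4: Load-Balanced-Ranking (LBR)**
>
> Run SIS and then MES on its output, using STM for every match. Release the items in the resulting order.

**Theorem 6 (Theoretical performance of LBR).** *On every WST instance, with probability at least $1-\delta$, LBR returns the true ranking and, simultaneously for all $i$,*

$$N_i=O\big(\Delta_i^{-2}(\log\log(4/\Delta_i)+\log(n/\delta))\big).$$

**Remark.** If a lower bound $\Delta$ on all gaps is known, a match can be a majority of $O(\Delta^{-2})$ comparisons. The matches of an SIS step can be drawn before any is played, and they form a multigraph of bounded degree. Hence in this case the whole ranking takes $O(\Delta^{-2}\log(n/\delta))$ rounds.

## 5 Algorithms and the upper bound on exit times

We now assume SST. To release an item early, we must certify its rank while much of the order is unknown. Approximately ranking all the items would be too slow, since under SST alone that can take quadratically many comparisons [14]. We certify cuts instead.

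Consider a set $B$ of $m\ge2$ items, with ranks taken within $B$. A *cut* is a number $c\in\{3/2,5/2,\dots,m-1/2\}$. An item is *above* $c$ if its rank is less than $c$, and *below* $c$ otherwise. The cut is *$\epsilon$-wide* if the items of ranks $c\pm1/2$ have gap at least $\epsilon$.

Put $\gamma=1/256$. In this section, a match is the majority of a fixed odd number $O(\epsilon^{-2})$ of comparisons, chosen so that its error is at most $\gamma/5$ for gaps at least $\epsilon$. Let $q_{x,y}$ be the probability that $x$ wins a match against $y$, and put $q_{x,x}=1/2$.

> **Subroutine 5: Attempting-Split$(B,\epsilon,\delta')$ (ATS)**
>
> **Initialize:** take any list of $B$, write $\pi_x$ for the position of $x$, and let $\mathcal C$ contain all cuts.
>
> For $w=2^{\lceil\log_2m\rceil},\dots,4,2,1$:
>
> 1. Divide the positions into nonempty *cells* $Q=(jw,(j+1)w]\cap[m]$. The *window* $W_Q$ consists of the items at positions in $(l,r]$, where $l=\max\{0,(j-2)w\}$ and $r=\min\{m,(j+3)w\}$. A cut is *near* $Q$ if it is at distance less than $w$ from a position in $Q$.
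> 2. For each $Q$ and $x\in W_Q$, compute an estimate $\hat s_Q(x)$, to accuracy $\gamma w$, of
> $$s_Q(x)=l+\tfrac12+\sum_{y\in W_Q}q_{y,x}.$$
> This uses random pairings, as specified in Appendix A.6.
> 3. For each $Q$ and each $c\in\mathcal C$ near it, delete $c$ unless at least $c-\frac12-l$ items of $W_Q$ have $\hat s_Q\le c+2\gamma w$ and at least $r-c+\frac12$ have $\hat s_Q\ge c-2\gamma w$.
> 4. For each $x$, with $Q$ the cell containing $\pi_x$, let $z_x$ be the point of $[\pi_x-w,\pi_x+w]$ nearest to $\hat s_Q(x)$.
> 5. Delete every $c\in\mathcal C$ for which more than $w/2$ items have $|z_x-c|\le4\gamma w$.
> 6. Reorder the list by increasing $z_x$.
>
> **Return** the list and $\mathcal C$.

Step 5 spares wide cuts because few items can have scores close to one. Such an item must lose almost all, or win almost all, of its matches against the window's items on its own side.

**Lemma 7 (Theoretical performance of ATS).** *Let $\epsilon,\delta'\in(0,1/2]$. ATS takes $O(\epsilon^{-2}\log m\,\log(m/\delta'))$ rounds. Under SST, with probability at least $1-\delta'$, every $\epsilon$-wide cut is returned, and for every returned cut $c$ the items listed before $c$ are exactly those above $c$.*

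> **Algorithm 6: Early-Exit-Ranking (EER)**
>
> Maintain an ordered partition of the items into blocks, initially one block. For $k=1,2,\dots$, run ATS$(B,2^{-k},\delta/(2nk^2))$ in parallel on all blocks with at least two items, and split each returned list at its returned cuts. Release every new singleton, with rank one more than the total size of the preceding blocks. Stop when all items are released.

**Theorem 8 (Theoretical performance of EER).** *On every SST instance, with probability at least $1-\delta$, EER releases every item $i$ with its true rank, and $R_i=O(h_i\log n)$ for all $i$.*

## 6 Conclusion

The upper bound of [1] holds item by item under its original assumptions, and its parameter $\Delta_i$ is necessary for such a guarantee. Under SST, the time at which an item learns its rank can also be made independent of the other items' gaps. It remains open whether exit times $O(h_i)$ are attainable under SST. Our constants are large and have not been optimized.

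## Appendix A: Proofs

We use the Bretagnolle–Huber inequality $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P,P')}$. For $\epsilon\le1/4$, the divergence between coins with means $1/2\pm\epsilon$ is at most $16\epsilon^2$. We also use the following fact.

**Fact 9.** *Let $Z_0,\dots,Z_T\ge1$ be adapted to $(\mathcal F_t)$, and let each time $t$ be called good or bad in an $\mathcal F_t$-measurable way. Suppose that $\mathbb E[Z_{t+1}\mid\mathcal F_t]$ is at most $\alpha Z_t$ at bad times and at most $\alpha'Z_t$ at good times, where $0<\alpha\le\alpha'$. Then at least half of the times $0,\dots,T-1$ are bad with probability at most $\mathbb E[Z_0](\alpha\alpha')^{T/2}$.*

*Proof.* Dividing $Z_t$ by the product of the factors $\alpha$ or $\alpha'$ of the earlier times gives a supermartingale. On the stated event, its final value is at least $(\alpha\alpha')^{-T/2}$. Apply Markov's inequality. ∎

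### A.1 Proof of Theorem 1

*Parts (i) and (iii).* Form $g=\lfloor n/3\rfloor$ triples $(u,v,y)$. Rank the triples in a fixed order, with any remaining items last. Each triple independently receives a uniform type: $y\succ u\succ v$ (type $+$) or $u\succ v\succ y$ (type $-$).

Set $\Delta_{y,u}=\Delta_{y,v}=\epsilon$. Set $\Delta_{u,v}=\epsilon$ for (i), and $\Delta_{u,v}=1/4$ for (iii). All other gaps are $1/4$. The instances for (i) satisfy SST. Call $v$ *protected* in type $+$, and $u$ protected in type $-$. A protected item has $\Delta_i=\epsilon$, and in (iii) it has $\tilde\Delta_i=1/4$.

Let $m=\lfloor F(\epsilon)\rfloor$. Simulate the algorithm, answering the comparisons of $y$ with $u$ or $v$ from one sequence of coins per triple, of mean $1/2\pm\epsilon$ according to its type. Guess each type once, as follows:

- If an $(m+1)$-th comparison of $y$ with $u$ is requested, guess $+$ before answering.
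- If this happens first for $y$ with $v$, guess $-$.
- When the algorithm stops, guess the remaining types from its output.

If the algorithm is correct and all protected loads are at most $m$, then all guesses are right. This has probability at least $1-\delta$.

Now condition on the first $2m$ coins of every sequence. The types remain independent. Until a type is guessed, the simulation reads nothing else that depends on it. So each guess, given everything before it, is right with probability at most the larger posterior probability of that triple's two types.

Multiplying and taking expectations, all guesses are right with probability at most $(1-\rho)^g$. Here $\rho\ge\frac14e^{-32m\epsilon^2}$ is the Bayes error from $2m$ coins. Hence $g\rho\le-\log(1-\delta)\le2\delta$, which gives (1).

*Part (ii).* This is a version of Farrell's bound [9]. Let items 1 and 2 be the top two, with $p_{1,2}=1/2+\theta$ and all other gaps $1/4$. Write $P_\theta$ for the law of the run. Let $N$ count the comparisons of this pair, and let $E$ be the event that the algorithm stops and ranks item 1 first.

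Suppose the limit superior is below $1/8$. Put $\epsilon_j=e^{-j^2}$ and $m_j=\lfloor\frac14\epsilon_j^{-2}\log j\rfloor$. For large $j$ we have $P_{\epsilon_j}(E,N\le m_j)\ge1-\delta$. Since $m_{j-1}\epsilon_j^2\to0$, Pinsker's inequality gives

$$P_{\epsilon_j}(E,N\le m_{j-1})\le P_{-\epsilon_j}(E)+o(1)\le\delta+o(1).$$

So $E_j=E\cap\{m_{j-1}<N\le m_j\}$ has $P_{\epsilon_j}(E_j)\ge1-2\delta-o(1)$. Cauchy–Schwarz, applied to the likelihood ratio of the pair's first $m_j$ outcomes, gives

$$P_{\epsilon_j}(E_j)^2\le(1+4\epsilon_j^2)^{m_j}P_0(E_j)\le jP_0(E_j).$$

Thus $\sum_jP_0(E_j)=\infty$. This is impossible, since the events $E_j$ are disjoint for large $j$. ∎

### A.2 Proof of Theorem 2

Let item 1 be the best, with gap $\epsilon$ to every other item, and let all other gaps be $\zeta\le1/4$. Observe the first $\lfloor F(\epsilon)\rfloor$ rounds. In expectation, some $j\neq1$ is compared with item 1 at most $F(\epsilon)/(n-1)$ times.

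Form a second WST instance by moving $j$ to the top and keeping all gaps. Only pairs containing $j$ change, so the divergence between the two observed laws is at most

$$16\epsilon^2F(\epsilon)/(n-1)+16\zeta^2F(\epsilon).$$

The event that item 1 has been released with rank 1 has probability at least $1-\delta$ in the first instance, and at most $\delta$ in the second. So the divergence is at least $\log(1/(4\delta))$. Let $\zeta\to0$. ∎

### A.3 Proof of Lemma 3

In each step an item issues $K$ challenges and accepts at most $K'$, which gives the bound on matches.

Put $\Gamma=540$ and $\beta=1/(120\Gamma^2)$. Choose $K$, and then $K'$ and $\eta\le1/65$, so that

$$2e^{-2K/162^2}+K\eta+3K^2/K'\le\beta.\tag{2}$$

All states below are taken at the start of step $t$. Write $f=f_t$, let $\pi_x$ be the position of $x$ in the frozen list, and put $d_x=|z_x-\tau_x|$. We always have $w_x\ge f\ge1$. Call step $t$ *regular* if

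$$\#\{x:d_x>4f+|\tau_x-p|\}\le f/2\quad\text{for every }p\in[n].$$

**Step 1: the list is a good reference in a regular step.** For any integer $p$, at most $f/2$ items $y$ satisfy

$$(\tau_y\le p\text{ and }z_y>p+4f)\quad\text{or}\quad(\tau_y\ge p\text{ and }z_y<p-4f).\tag{3}$$

For $p\in[n]$ this follows from regularity, and for other $p$ there are no such items.

Take $p=\lfloor z_x+4f\rfloor+1$. An item with $z_y\le z_x$ either has $\tau_y<p$ or satisfies (3). This bounds $\pi_x$ from above. Together with the symmetric argument, it gives

$$|\pi_x-z_x|\le5f\quad\text{for all }x.\tag{4}$$

Place a dummy item of rank $p$ at each integer position $p\notin[n]$. Fix $x$, with state $(z,w)$ and window $(l,r]$, so that $79w\le r-l\le81w$. For integers $p$, define the nondecreasing function

$$s(p)=l+\#\{y:l<\pi_y\le r,\ \tau_y\le p\},$$

where dummies are included. Counting gives

$$s(p)-p=\#\{y:\pi_y\le l,\ \tau_y>p\}-\#\{y:\pi_y>r,\ \tau_y\le p\}.$$

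If $|p-z|\le30w$, the items counted on the right are at least $10f$ positions from $p$. They are not dummies, and by (4) they satisfy (3). Hence

$$|s(p)-p|\le w/2\quad\text{whenever }|p-z|\le30w.\tag{5}$$

**Step 2: faults are rare.** Say that $x$ has a *fault* if the step is regular and $|\hat s-s(\tau_x)|>w/2$. Condition on everything before the turn of $x$, and suppose the step is regular.

If all challenges were answered correctly, $\hat s$ would have mean $s(\tau_x)$. By Hoeffding's inequality, it would deviate by more than $w/2$ with probability at most $2e^{-2K/162^2}$. The probability that some match of the turn is wrong is at most $K\eta$.

It remains to bound refusals. Any item $y$ that has already challenged a position in $(l,r]$ in this step, including $x$ itself, has $w_y\le w$. So $|z_y-z|\le80w$, and by (4) there are at most $171w$ such items. At any moment of the turn, at most $171wK/K'$ positions of the window therefore refuse. Each challenge is refused with probability at most $3K/K'$. By (2), a fault has conditional probability at most $\beta$.

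At each turn, use an auxiliary coin to enlarge the fault event to an event of conditional probability exactly $\beta$, and let $\xi_{x,t}$ be its indicator. Each pair $(x,t)$ has exactly one turn, and the next turn is determined by the past. So the $\xi_{x,t}$ are independent Bernoulli$(\beta)$ variables.

**Step 3: a potential for each item.** Dropping the index $x$, put

$$\Phi=\max\{w,d^2/(4w)\}.$$

Then $d\le2\Phi$, and initially $\Phi=f_0$. Primes denote values after the turn. We always have $d'\le d+20w$ and $w/2\le w'\le2w$, which gives $\Phi'\le404\Phi$.

Suppose the step is regular and $x$ has no fault. If $d\le30w$, then (5) gives $|\hat s-\tau_x|\le w$. If $d>30w$, then (5) and the monotonicity of $s$ give $|\hat s-z|>20w$. So a move results in $d'\le w$, and a widening occurs only if $d\ge19w$. In both cases,

$$\Phi'\le\max\{f_{t+1},\Phi/2\}.$$

Define $Y_x(0)=1$ and

$$Y_x(t+1)=\begin{cases}\Gamma Y_x(t)&\text{if }\xi_{x,t}=1,\\ \max\{1,\tfrac23Y_x(t)\}&\text{otherwise.}\end{cases}$$

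These processes are independent across items. Since $f_{t+1}\ge\frac34f_t$, if all steps before $t$ are regular, then

$$d_x(t)\le2\Phi_x(t)\le2f_tY_x(t).\tag{6}$$

**Step 4: all steps are regular with high probability.** The numbers $m_t=\mathbb E[Y_x(t)^2-1]$ satisfy $m_0=0$ and $m_{t+1}\le\frac49m_t+\frac1{120}(m_t+1)$. Hence $m_t\le1/60$, and $\Pr(Y_x(t)\ge u)\le1/(45u^2)$ for $u\ge2$.

For fixed $p$ and $t$, let $X_{p,t}$ count the items with $Y_x(t)\ge2+|\tau_x-p|/(2f)$. It is a sum of independent indicators, and

$$\mathbb EX_{p,t}\le\frac1{45}\sum_{j\in\mathbb Z}\Big(2+\frac{|j|}{2f}\Big)^{-2}\le\frac{1/4+2f}{45}\le\frac f{12}.$$

A Chernoff bound gives $\Pr(X_{p,t}>f/2)\le2^{-f/2}\le2^{-b/2}$. If none of these events occurs, then (6) shows by induction that every step is regular. The exceptional probability is at most $n(t_0+T_1)2^{-b/2}$.

**Step 5: medians.** Apply Fact 9 to $Y_x(t)^2$ from time $t_0$, calling $t$ bad if $Y_x(t)>3/2$. We may take $\alpha=1/2$ and $\alpha'=9/8$. Except with probability $2n(3/4)^{T_1}$, every item has a majority of good times among the last $T_1$ steps.

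At those times $f_t=b$, so (6) gives $d_x\le3b$. Every median is then within $3b$ of the true rank. Two items can be returned in the wrong order only if their ranks differ by at most $6b$, so each item is displaced by at most $6b$.

Choose $T_1=\Theta(L)$ and then $b=\Theta(L)$ to make each of the two exceptional probabilities at most $\delta/8$. ∎

### A.4 Proof of Lemma 4

Fix $k\in[n-1]$. For $0\le p\le n$, let $H(p)$ be the size of the symmetric difference between the first $p$ items of the list and the true top $k$. Then $H(p)\ge|p-k|$, with equality at $p=0$ and $p=n$, and consecutive values differ by one. A match at positions $p,p+1$ changes only $H(p)$.

Put $\kappa=(8+1/8)^{-1}<1/8$. We claim that after this match, conditionally on the past,

$$\mathbb E\,8^{H'(p)}\le\kappa\big(8^{H(p-1)}+8^{H(p+1)}\big).$$

If both items or neither belong to the top $k$, the three values of $H$ are consecutive integers, and equality holds. Otherwise $H(p-1)=H(p+1)=a$. The new value is $a-1$ if the match is right and $a+1$ if it is wrong, so the claim follows from $\eta\le1/65$.

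Let $v(p)=8^{H(p)}-8^{|p-k|}\ge0$. Subtracting gives

$$\mathbb E\,v'(p)\le\kappa\big(v(p-1)+v(p+1)\big)+\mathbf 1\{p=k\}.$$

Let $Z_t=1+\sum_{p\equiv k\ (\mathrm{mod}\ 2)}v(p)$, observed in sweep $t+1$ just after the half-sweep with the parity of $k$. Imagine one further sweep to define $Z_{T_2}$. Between two observations there is one half-sweep of each parity. Therefore

$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le4\kappa^2Z_t+2\le Z_t/16+2.$$

Call $t$ bad if $H(k)\ne0$. This value does not change during the rest of the sweep. Since $H(k)$ is even, a bad time has $Z_t\ge64$. So Fact 9 applies with $\alpha=1/10$ and $\alpha'=5/2$.

At the first observation, all displacements are at most $\ell=6b+2$. Thus $v(p)=0$ for $|p-k|\ge\ell$, and $H(p)\le H(k)+\ell\le3\ell$ for the other $p$. At least half of the sweeps are therefore bad with probability at most $(1+n8^{3\ell})2^{-T_2}$. For a suitable $T_2=\Theta(L)$, this is at most $\delta/(4n)$.

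So with probability at least $1-\delta/4$, for every $k$ the first $k$ items are the true top $k$ after a majority of the sweeps. Each item $x$ then has position at most $\tau_x$ after a majority of the sweeps, and at least $\tau_x$ after a majority. Its median position is $\tau_x$. ∎

### A.5 Proofs of Lemma 5 and Theorem 6

*Proof of Lemma 5.* Termination follows from the law of large numbers. By Hoeffding's inequality, the conditional error probability is at most

$$\sum_{m=1,2,4,\dots}e^{-\lambda(m)}\le\frac\eta3\cdot4\sum_{u\ge2}u^{-2}<\eta.$$

Put $D=\Delta_i^{-2}$, and give each match its own infinite sequence of comparisons. For a match of item $i$, let $S_m$ be the better item's lead after $m$ comparisons, so that $\mathbb ES_m\ge2\Delta_im$. Let $G$ be the largest power of two $m$ with $S_m<\Delta_im$, or $0$ if there is none. Conditionally on the past,

$$\mathbb E\,e^{G/(4D)}\le1+\sum_{m=1,2,4,\dots}\big(e^{m/(4D)}-1\big)e^{-m/(2D)}\le3.$$

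The last step uses $(e^u-1)e^{-2u}\le ue^{-u}\le2\int_{u/2}^ue^{-v}\,dv$. So, with probability at least $1-\delta/(2n)$, the sum over all matches of $i$ satisfies

$$\textstyle\sum G\le4D\big(M\log3+\log(2n/\delta)\big).\tag{7}$$

A match of length $2m$ did not stop at $m$, so either $m\le G$ or $m<2D\lambda(m)$. For $u=m/D\ge1$,

$$\lambda(m)\le\log(3/\eta)+2\log\big(2+|\log_2(D/a_i)|\big)+2\log(1+\log_2u).$$

Since $4\log(1+\log_2u)\le u/2+O(1)$, there is an absolute constant $C$ such that every match of $i$ has length at most

$$2G+CD\log\big(2+|\log_2(D/a_i)|\big).\tag{8}$$

The matches with $a_i\le D$ form an initial segment. Before the last of them, the load is at most $MD$. By (8), that last match has length at most $2G+CD\log(2+\log_2D)$.

Each later match has $D<a_i\le1+N_i/M$. For these, (8) is at most $2G+C'D+N_i/(2M)$, with $C'$ another absolute constant. Summing over at most $M$ matches gives

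$$N_i\le(1+C')MD+CD\log(2+\log_2D)+2\textstyle\sum G+N_i/2.$$

Since $N_i$ is almost surely finite, rearranging and using (7) proves the lemma. ∎

*Proof of Theorem 6.* STM is $\eta$-reliable, so Lemmas 3 and 4 give the true ranking except with probability $\delta/2$. Every item always plays at most $M=O(L)$ matches. Lemma 5 and a union bound give all the load bounds except with probability $\delta/2$. ∎

### A.6 Proofs of Lemma 7 and Theorem 8

*Proof of Lemma 7.*

**Estimates.** Index a window of $u\le5w$ items by $\mathbb Z_u$. Draw a uniform $a\in\mathbb Z_u$ and match each index $j$ with $a-j$. An item paired with itself records half a loss. The pairs are disjoint, and each item's opponent is uniform in the window.

Repeat this independently $O(\log(m/\delta'))$ times, and let $\hat s_Q(x)$ be $l+\frac12$ plus $u$ times the average loss of $x$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ all estimates in all phases have error at most $\gamma w$. Assume this from now on.

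Windows whose cell indices agree modulo 5 are disjoint and can be run in parallel. There are $O(\log m)$ phases, which gives the bound on rounds.

**Consequences of SST.** If $x\succ x'$, then $p_{x,y}\ge p_{x',y}$ for every $y$, where $p_{y,y}=1/2$. For $y$ better than both or worse than both, this is SST. Otherwise $p_{x,y}\ge1/2\ge p_{x',y}$. Taking majorities preserves these inequalities. So within a window, a better item has a score $s_Q$ that is no larger. Also, every pair on opposite sides of an $\epsilon$-wide cut has gap at least $\epsilon$.

**Returned cuts are correct.** We show that, at the start of phase $w$, every $c\in\mathcal C$ satisfies

$$x\text{ above }c\ \Rightarrow\ \pi_x<c+w,\qquad x\text{ below }c\ \Rightarrow\ \pi_x>c-w.\tag{9}$$

This holds initially, since $w\ge m$. Assume it for $w$. If $c$ is near $Q$, then (9) shows that all items before $W_Q$ are above $c$, and all items after it are below $c$. So $W_Q$ contains exactly $c-\frac12-l$ items above $c$ and $r-c+\frac12$ items below it.

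Suppose that $c$ survives the phase, and let $Q$ be a cell it is near. By step 3, at least $c-\frac12-l$ items of $W_Q$ have $s_Q\le c+3\gamma w$. The worst of them is no better than any item of $W_Q$ above $c$. Hence every item of $W_Q$ above $c$ has $\hat s_Q\le c+4\gamma w$.

Now let $x$ be any item above $c$. If $\pi_x<c-w$, then $z_x<c$. Otherwise (9) shows that $c$ is near the cell $Q$ of $x$, and

$$z_x\le\max\{\hat s_Q(x),\pi_x-w\}\le c+4\gamma w.$$

Symmetrically, every item below $c$ has $z_x\ge c-4\gamma w$.

So any item placed before an item above $c$ in the new list is itself above $c$ or is counted in step 5. The new position of an item above $c$ is therefore at most $c-\frac12+w/2$. With the symmetric bound, this proves (9) for $w/2$. After the last phase, (9) holds with $w=1/2$, which says that the cut is correct.

**Wide cuts survive.** Let $c\in\mathcal C$ be $\epsilon$-wide and near $Q$. Matches across $c$ have error at most $\gamma/5$, and $|W_Q|\le5w$. So items of $W_Q$ above $c$ have $s_Q\le c+\gamma w$, and those below have $s_Q\ge c-\gamma w$. Thus $c$ survives step 3.

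Let $U$ be the set of items of $W_Q$ above $c$ with $\hat s_Q\ge c-4\gamma w$. We have $\sum_{x,y\in U}q_{y,x}=|U|^2/2$. If $U$ is nonempty, averaging over it gives

$$c-5\gamma w\le\frac1{|U|}\sum_{x\in U}s_Q(x)\le c-\frac{|U|}2+\gamma w.$$

So $|U|\le12\gamma w$. The same holds for the items below $c$ with $\hat s_Q\le c+4\gamma w$.

The items counted in step 5 are of two kinds:

- Those with $|\pi_x-c|<w$ and $z_x=\hat s_Q(x)$ for their own cell $Q$ lie in at most three cells. By the preceding bound, there are at most $72\gamma w$ of them.
- Every other counted item has $|\pi_x-c|>w$ or $z_x=\pi_x\pm w$. In both cases, $\pi_x$ is within $4\gamma w$ of $c-w$ or $c+w$. At most $4a$ integers lie within distance $a$ of a half-integer, so there are at most $32\gamma w$ such items.

The total is at most $104\gamma w<w/2$, so $c$ survives step 5. ∎

*Proof of Theorem 8.* All calls to ATS succeed except with probability at most $\sum_k n\cdot\delta/(2nk^2)<\delta$. On this event, the blocks are always correctly ordered intervals of the true ranking, so every announced rank is right.

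Let $k_i=\lceil\log_2(1/\Delta_i)\rceil$. If item $i$ is still present at stage $k_i$, then the cuts next to it in its block are $2^{-k_i}$-wide. So it is released by the end of that stage, and

$$R_i=O\Big(\log n\sum_{k\le k_i}4^k\log\frac{nk}\delta\Big)=O(h_i\log n).\qquad∎$$
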